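\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opD}{\mathsf{D}}
\newcommand{\NC}{\mathsf{N}_{\CC}}
\newcommand{\res}{\mathsf{J}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Sharp limits on the oscillation and growth of step sizes\\ in forward-backward penalty dynamics}
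\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the step size restriction can be relaxed in the two-penalty forward-backward dynamics of Peypouquet, Qu and Staudigl. Let $\kappa$ be the product of the step size, the penalty parameter and the smoothness constant of the explicit penalty. We assume that $\kappa$ is bounded away from zero, that the usual qualification condition holds, and that the vanishing parameters satisfy conditions of Attouch--Czarnecki type. Then $\kappa$ may be arbitrarily large, but it may not vary freely. The dynamics converge if $\sqrt{\limsup\kappa}-\sqrt{\liminf\kappa}<2$, or if $\dot\kappa\le\gamma\kappa$ with $\gamma<1$. Neither the constant $2$ nor the constant $1$ can be increased. For penalties of least-squares type and periodic $C^1$ functions $\kappa\ge1$, the dividing line is the sign of the lowest periodic eigenvalue of the Hill operator $-d^2/dt^2+\kappa-\dot\kappa/2$. Convergence is weak and ergodic, or strong to the least-norm solution, depending on the Tikhonov parameter. The counterexamples are planar, have one feasible point, and escape to infinity exponentially fast. They use the freedom to choose a non-monotone penalty parameter. The cases of equality are left open.
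\end{abstract}

\noindent\textbf{Keywords:} Penalty dynamics, Forward-backward splitting, Variable step sizes, Hill's equation

\noindent\textbf{MSC Classification:} 37C60, 47H05, 49J40, 34B30

\section{Introduction}

Throughout, $\HH$ denotes a real Hilbert space.

\begin{problem}\label{prob}
The data are
\begin{itemize}
\item a maximally monotone operator $\opA:\HH\to2^{\HH}$;
\item a monotone and Lipschitz continuous map $\opD:\HH\to\HH$;
\item a convex function $\Psi_1:\HH\to[0,\infty)$ with $L$-Lipschitz gradient, and a proper, convex, lower semicontinuous function $\Psi_2:\HH\to[0,\infty]$.
\end{itemize}
We put $\Psi=\Psi_1+\Psi_2$, suppose that $\CC=\Psi^{-1}(0)$ is nonempty, and look for a solution of
\begin{equation}\tag{P}
0\in\Phi(x):=\opA(x)+\opD(x)+\NC(x).
\end{equation}
\end{problem}

Peypouquet, Qu and Staudigl \cite{PQS} attach to this problem the evolution equation
\begin{equation}\tag{SFBP}\label{SFBP}
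\dot x+x=\res_{\lambda(t)(\opA+\beta(t)\partial\Psi_2)}\Big(x-\lambda(t)\big[\opD(x)+\eps(t)x+\beta(t)\nabla\Psi_1(x)\big]\Big),
\end{equation}
where $\res$ denotes the resolvent, $\lambda$ is the step size, $\beta$ the penalty parameter and $\eps$ the Tikhonov parameter. We call
\[
\kappa(t):=L\lambda(t)\beta(t)
\]
the \emph{effective step}. The weak ergodic convergence theorem in \cite[Section 4]{PQS} is stated under $\liminf\kappa>0$, with no upper bound, while its proof uses $\limsup\kappa<2$. The strong convergence theorems for a single penalty in \cite[Section 3]{PQS} require $\kappa<1$, from which the authors infer that $\lambda$ has to decay as fast as $\beta$ grows. We ask which effective steps are actually admissible. The answer cannot be expressed by an upper bound.

\begin{example}\label{ex:sine}
Under the remaining hypotheses, which are listed in Section \ref{sec:standing}, the choices $\kappa(t)=130$ and $\kappa(t)=100+30\sin 2t$ give convergence on every problem. For each sufficiently large $\nu$, the choice $\kappa(t)=100+30\sin\nu t$ allows a trajectory in $\R^2$ to escape to infinity, although $\opA$ is strongly monotone and $\Psi_1$ is a positive definite quadratic form. See Remark \ref{rem:fast}.
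\end{example}

\subsection*{Our approach}

Take $L=1$, let $u$ be a solution, and ignore the terms that are small with $\lambda$. The monotonicity of $\opA$ then gives
\[
\inner{\dot x+\kappa\nabla\Psi_1(x),\,\dot x+x-u}\le0 .
\]
In a coordinate $y$ in which $\Psi_1=y^2/2$, the left-hand side is $(\dot y+\kappa y)(\dot y+y)$. This quantity is negative when $y$ decays at a rate between $1$ and $\kappa$. For constant $\kappa$ its integral over a closed loop of $y$ is nonnegative. For variable $\kappa$ the integral may be negative.

If the integral is uniformly positive, a Riccati inequality supplies a weight $c(t)$ for which $\frac12\norm{x-u}^2+c(t)\Psi_1(x)$ is a Lyapunov function. If it is negative along a loop with $\dot y+\kappa y>0$, we use a nearly skew operator $\opA$ to drive $y$ around that loop. The gain of each cycle accumulates in a second coordinate, along which the penalty is almost flat.

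\subsection*{Contributions and related literature}

We work under the qualification condition of \cite{PQS}, with $\inf\kappa>0$, in two parameter regimes. In the first, convergence means weak ergodic convergence. In the second, it means strong convergence to the least-norm solution. Both regimes include a condition of Attouch--Czarnecki type \cite{AC}. In the first regime it is equivalent to the one in \cite{PQS} for bounded $\kappa$, and it is at least as strong in general. We obtain three thresholds.
\begin{enumerate}
\item \emph{Oscillation} (Theorem \ref{th:band}). The dynamics converge if $\kappa$ is bounded and
\[
\sqrt{\limsup\kappa}-\sqrt{\liminf\kappa}<2 .
\]
Every pair of limits for which the difference exceeds $2$ admits a counterexample. In particular, the theorem in \cite[Section 4]{PQS} is false without an additional restriction on $\kappa$.
\item \emph{Growth} (Theorem \ref{th:growth}). Suppose that $\inner{\nabla\Psi_1(x),x-u}\ge q\Psi_1(x)$ for all minimizers $u$ of $\Psi_1$, where $q\in[1,2]$. This always holds with $q=1$, and it holds with $q=2$ for least-squares penalties. The dynamics converge if $\dot\kappa\le\gamma\kappa$ with $\gamma<q$. Every $\gamma>q$ admits a counterexample.
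\item \emph{Periodic steps} (Theorem \ref{th:hill}). Let $q=2$, let $\kappa$ be periodic and $C^1$, and let $\Lambda$ be the lowest periodic eigenvalue of $-d^2/dt^2+\kappa-\dot\kappa/2$. The dynamics converge if $\Lambda>0$. If $\Lambda<0$ and $\kappa\ge1$, there is a counterexample with exactly this $\kappa$.
\end{enumerate}
As in \cite[Section 4]{PQS} and \cite{BC}, the penalty parameter is not required to be monotone, and the counterexamples make use of this.

The closest convergence results are those of \cite{PQS} and of Bo\c{t} and Csetnek \cite{BC}. The latter treat one $\mu$-cocoercive penalty under $\limsup\lambda\beta<2\mu$. The splitting into an explicit and an implicit penalty is due to Czarnecki, Noun and Peypouquet \cite{CNP}. The recent inertial algorithm of \cite{QSP} again bounds $\lambda\beta$ from above. In the autonomous setting, steps up to four times the cocoercivity constant are known to be admissible \cite{AA,AT}. If the backward operator is a subdifferential and the forward operator is a gradient, every constant step is admissible in continuous time \cite{Ant,Bol,AA}. Adding a multiple of the potential to the squared distance is an idea from these last works.

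Several ingredients have counterparts in absolute stability theory \cite{NT}. There, too, one bounds the logarithmic derivative of a gain by means of an index like $q$. The difference of square roots also arises when the circle criterion is applied to $\ddot y+2\dot y+k(t)y=0$. Our ergodic argument follows \cite{AC,BC}, and the bounded variation hypothesis on $\eps$ comes from \cite{CPS}. To our knowledge, the three thresholds for \eqref{SFBP} and the construction showing that they are sharp are new.

\subsection*{Organization of the paper}

Section \ref{sec:prelim} fixes the hypotheses and prepares the use of Hill's equation. Section \ref{sec:conv} proves convergence under a Riccati condition. Section \ref{sec:div} constructs the divergent trajectories. Section \ref{sec:appl} combines the two to obtain the thresholds.

\section{Preliminaries}\label{sec:prelim}

We write $\sigma_\CC$ for the support function of $\CC$ and $\Psi^*$ for the conjugate of $\Psi$. The letter $K$ denotes positive constants that may change from line to line. Replacing $(\Psi_1,\Psi_2,\beta)$ by $(\Psi_1/L,\Psi_2/L,L\beta)$ changes neither the dynamics, nor $\kappa$, nor the hypotheses below. \emph{From now on $L=1$}, so that $\kappa=\lambda\beta$.

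A \emph{trajectory} is a locally absolutely continuous map $x:[0,\infty)\to\HH$ such that, with $p=x+\dot x$,
\begin{equation}\label{eq:incl}
0\in\dot x+\lambda\big(\opA(p)+\opD(x)+\eps x\big)+\kappa\big(\nabla\Psi_1(x)+\partial\Psi_2(p)\big)\qquad\text{a.e.}
\end{equation}
These are the strong global solutions of \eqref{SFBP}.

\begin{fact}[{\cite[Theorem 2.1.5]{Nes}}]\label{fact:smooth}
Let $\Psi_1(u)=0$, let $x,v\in\HH$, and put $g=\nabla\Psi_1(x)$. Then
\[
\tfrac12\norm g^2\le\Psi_1(x)\le\tfrac12\norm{x-u}^2,\qquad
\inner{g,x-u}\ge\Psi_1(x)+\tfrac12\norm g^2 .
\]
Moreover, $\Psi_1(x+v)\le\Psi_1(x)+\inner{g,v}+\frac12\norm v^2\le2\Psi_1(x)+\norm v^2$.
\end{fact}

\begin{definition}
The penalty $\Psi_1$ has \emph{order} $q\in[1,2]$ if $\inner{\nabla\Psi_1(x),x-u}\ge q\Psi_1(x)$ for all $x\in\HH$ and all $u$ with $\Psi_1(u)=0$.
\end{definition}

By convexity, every penalty has order $1$. If $\sqrt{\Psi_1}$ is convex, then $\Psi_1(u+s(x-u))\le s^2\Psi_1(x)$ for $s\in[0,1]$, and differentiation at $s=1$ shows that $\Psi_1$ has order $2$. This covers $\frac12\dist(Wx,\mathcal K)^2$ for a bounded linear map $W$ and a closed convex set $\mathcal K$, and hence the least-squares penalties in the applications of \cite{PQS}.

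\subsection{Standing hypotheses and the two regimes}\label{sec:standing}

\begin{assumption}\label{ass:standing}
\begin{itemize}
\item[]
\item[(i)] $\opA+\NC$ is maximally monotone and $\zer(\Phi)\neq\emptyset$.
\item[(ii)] The functions $\lambda,\beta>0$ and $\eps\ge0$ are continuous on $[0,\infty)$. They satisfy $\lambda(t)\to0$, $\eps(t)\to0$ and $\inf\kappa>0$.
\end{itemize}
\end{assumption}

Under (i), $\Phi$ is maximally monotone \cite[Corollary 25.5]{BauCom}. Thus $\zer(\Phi)$ is closed and convex, and
\begin{equation}\label{eq:minty}
z\in\zer(\Phi)\iff\inner{w,u-z}\ge0\quad\text{for all }(u,w)\in\gr(\Phi).
\end{equation}
For $\xi$ in the cone $\ran(\NC)$, put $\Gamma(\xi)=\Psi^*(\xi)-\sigma_\CC(\xi)\in[0,\infty]$. The two regimes are as follows.
\begin{itemize}
\item[(W)] $\lambda\in L^2\setminus L^1$, $\lambda\eps\in L^1$, and $\int_0^\infty\Gamma(\lambda(t)\xi)\,dt<\infty$ for every $\xi\in\ran(\NC)$.
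\item[(S)] $\eps$ is positive and locally absolutely continuous, $\dot\eps\in L^1$, $\lambda\eps\notin L^1$, $\lambda/\eps\to0$, and $\Gamma(\lambda\xi)/(\lambda\eps)\to0$ for every $\xi\in\ran(\NC)$.
\end{itemize}

\begin{remark}\label{rem:AC}
The Attouch--Czarnecki condition in \cite{PQS} asks that $\kappa\Gamma(\lambda\xi/\kappa)$ be integrable for every $\xi\in\ran(\NC)$. The expression
\[
\kappa\Gamma(\xi/\kappa)=\sup_x\{\inner{\xi,x}-\kappa\Psi(x)\}-\sigma_\CC(\xi)
\]
is nonincreasing in $\kappa$. Since $\inf\kappa>0$, the last condition in (W) implies theirs, and the two are equivalent when $\kappa$ is bounded. If $\Gamma(\xi)=O(\norm\xi^2)$, as under quadratic growth of $\Psi$, the conditions on $\Gamma$ in (W) and (S) follow from the other conditions.
\end{remark}

\subsection{The Hill operator of a periodic step}

Let $k$ be a positive $T$-periodic $C^1$ function. For $T$-periodic $Z\in H^1_{\mathrm{loc}}(\R)$, define
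\[
Q_k(Z)=\int_0^T(\dot Z+Z)(\dot Z+kZ)\,dt=\int_0^T\Big[\dot Z^2+\big(k-\tfrac12\dot k\big)Z^2\Big]dt .
\]
Let $\Lambda(k)$ be the infimum of $Q_k(Z)$ subject to $\int_0^TZ^2\,dt=1$.

\begin{fact}[\cite{Eas}]\label{fact:hill}
The infimum is attained by a strictly positive $T$-periodic $C^2$ function $Z$, called the ground state. It satisfies $-\ddot Z+(k-\frac12\dot k)Z=\Lambda(k)Z$.
\end{fact}

\begin{definition}
A \emph{resonant pair} $(k,Z)$ consists of positive $T$-periodic functions $k\in C^1$ and $Z\in C^2$ such that $\dot Z+kZ>0$ everywhere and $Q_k(Z)<0$.
\end{definition}

The first inequality is needed because $\dot Z+kZ$ will serve as the profile of a step size. The last part of the next lemma shows that it is no obstacle when $k\ge1$.

\begin{lemma}\label{lem:hill}
Let $k$ be positive, $T$-periodic and $C^1$.
\begin{itemize}
\item[(i)] If $Z$ is the ground state, then $c=k+2\dot Z/Z$ satisfies $\dot c+\frac12(c-k)^2=2k-2\Lambda(k)$.
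\item[(ii)] Let $\theta>0$, and let $c$ be a $T$-periodic $C^1$ function with $\dot c+\frac12(c-k)^2\le2\theta k$. Then $c\ge-\theta$. The inequality is strict everywhere unless $k\equiv\theta$.
\item[(iii)] If $k\ge1$ and $\Lambda(k)<0$, then $k$ belongs to a resonant pair.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\dot c=\dot k+2\ddot Z/Z-2(\dot Z/Z)^2$. Now insert the equation for $Z$.

(ii) Completing the square gives
\[
\dot c\le2\theta(c+\theta)-\tfrac12(c+2\theta-k)^2 .
\]
Thus $(c+\theta)e^{-2\theta t}$ is nonincreasing. It tends to zero, so it is nonnegative. If it vanishes once, it vanishes from then on. Periodicity then gives $c\equiv-\theta$, and the displayed inequality gives $k\equiv\theta$.

(iii) Put $k_\vartheta=1+\vartheta(k-1)$. The map $\vartheta\mapsto\Lambda(k_\vartheta)$ is continuous, because the potentials depend continuously on $\vartheta$ in the uniform norm. It equals $1$ at $\vartheta=0$ and is negative at $\vartheta=1$. Choose $\vartheta\in(0,1)$ with $\Lambda(k_\vartheta)=0$, and let $Z$ be the ground state of $k_\vartheta$. Then
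\[
0=Q_{k_\vartheta}(Z)=(1-\vartheta)\int_0^T(\dot Z^2+Z^2)\,dt+\vartheta\,Q_k(Z),
\]
so $Q_k(Z)<0$. Since $k_\vartheta\not\equiv1$, parts (i) and (ii) with $\theta=1$ give $k_\vartheta+2\dot Z/Z>-1$. As $1\le k_\vartheta\le k$, it follows that $\dot Z/Z>-(1+k_\vartheta)/2\ge-k$.
\end{proof}

\section{Convergence under a Riccati condition}\label{sec:conv}

All our positive results come from one hypothesis on the effective step.

\begin{assumption}\label{ass:riccati}
The penalty $\Psi_1$ has order $q$. There are $\theta\in(0,1)$, $K_0>0$, $t_0\ge0$ and a locally absolutely continuous function $c:[t_0,\infty)\to[-\theta,\infty)$ such that $(c-\kappa)^2\le K_0\kappa$ and, almost everywhere,
\begin{equation}\label{eq:riccati}
\dot c+\frac\tau2(c-\kappa)^2\le\theta(1+\tau)\kappa\qquad\text{for }\tau=q-1\text{ and }\tau=1 .
\end{equation}
\end{assumption}

Inequality \eqref{eq:riccati} is affine in $\tau$, so it holds for all $\tau\in[q-1,1]$. Since $\inf\kappa>0$, we also have $c\le K\kappa$.

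\subsection{The energy estimate}

\begin{lemma}\label{lem:pointwise}
Under Assumption \ref{ass:riccati} there is $\vartheta\in(0,1)$ such that, for almost every $t\ge t_0$, all $x,v\in\HH$ and all $u\in\CC$,
\[
\dot c\,\Psi_1(x)+(c-\kappa)\inner{\nabla\Psi_1(x),v}\le\vartheta\big(\norm v^2+\kappa\inner{\nabla\Psi_1(x),x-u}\big).
\]
\end{lemma}

\begin{proof}
Choose $\vartheta<1$ so close to $1$ that $\theta+(\vartheta^{-1}-1)K_0\le\vartheta$. Write $\psi=\Psi_1(x)$ and $g=\nabla\Psi_1(x)$. If $\psi=0$, then $g=0$ and there is nothing to prove. Otherwise put $\tau=\max\{q-1,\norm g^2/(2\psi)\}$. Fact \ref{fact:smooth} and the definition of the order give
\[
\tau\in[q-1,1],\qquad\norm g^2\le2\tau\psi,\qquad\inner{g,x-u}\ge(1+\tau)\psi .
\]
By Young's inequality and \eqref{eq:riccati},
\begin{align*}
\dot c\,\psi+(c-\kappa)\inner{g,v}
&\le\vartheta\norm v^2+\Big[\dot c+\frac{\tau}{2\vartheta}(c-\kappa)^2\Big]\psi\\
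&\le\vartheta\norm v^2+\big[\theta+(\vartheta^{-1}-1)K_0\big](1+\tau)\kappa\psi .
\end{align*}
The last term is at most $\vartheta\kappa\inner{g,x-u}$.
\end{proof}

For a trajectory $x$ and a point $u\in\CC$, set
\[
E_u=\tfrac12\norm{x-u}^2+c\,\Psi_1(x),\qquad
\Delta=\norm{\dot x}^2+\kappa\Psi_1(x)+\kappa\Psi_2(x+\dot x).
\]
Since $c\ge-\theta$, Fact \ref{fact:smooth} gives
\begin{equation}\label{eq:coercive}
E_u\ge\tfrac{1-\theta}2\norm{x-u}^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
Let Assumptions \ref{ass:standing} and \ref{ass:riccati} hold. There is $\delta>0$ with the following property. For each $(u,w)\in\gr(\Phi)$ there are $\xi'\in\ran(\NC)$ and $K>0$ such that every trajectory satisfies
\begin{equation}\label{eq:energy}
\dot E_u+\delta\Delta\le\lambda\inner{w+\eps x,u-x}+K\lambda^2(1+E_u)+\Gamma(\lambda\xi')\qquad\text{for a.e. }t\ge t_0 .
\end{equation}
\end{lemma}

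\begin{proof}
Write $w=a+\opD(u)+\xi$ with $a\in\opA(u)$ and $\xi\in\NC(u)$. Put $g=\nabla\Psi_1(x)$ and $p=x+\dot x$. Take the inner product of \eqref{eq:incl} with $p-u$. The monotonicity of $\opA$ and the subgradient inequality for $\Psi_2$ yield
\[
\inner{\dot x,x-u}+\norm{\dot x}^2+\kappa\inner{g,x-u}+\kappa\inner{g,\dot x}+\kappa\Psi_2(p)\le-\lambda\inner{a+\opD(x)+\eps x,p-u}.
\]
We have $\dot E_u=\inner{\dot x,x-u}+\dot c\,\Psi_1(x)+c\inner{g,\dot x}$. Apply Lemma \ref{lem:pointwise} with $v=\dot x$ and use $\inner{g,x-u}\ge\Psi_1(x)$. With $\delta=(1-\vartheta)/2$, we obtain
\begin{equation}\label{eq:raw}
\dot E_u+2\delta\Delta\le-\lambda\inner{w+\opD(x)-\opD(u)+\eps x,\,p-u}+\lambda\inner{\xi,p-u}.
\end{equation}
Split $p-u=(x-u)+\dot x$. Since $\opD$ is monotone, the first term on the right is at most
\[
\lambda\inner{w+\eps x,u-x}+\tfrac\delta2\norm{\dot x}^2+\tfrac{\lambda^2}{2\delta}\norm{w+\opD(x)-\opD(u)+\eps x}^2 .
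\]
The squared norm at the end is at most $K(1+E_u)$, because $\opD$ is Lipschitz, $\eps$ is bounded, and \eqref{eq:coercive} holds.

For the second term, Fact \ref{fact:smooth} and $\inf\kappa>0$ give
\[
\Psi(p)\le2\Psi_1(x)+\norm{\dot x}^2+\Psi_2(p)\le K_1\Delta
\]
for some $K_1\ge1$. Put $\delta_1=\delta/(2K_1)$ and $\xi'=\xi/\delta_1$. Since $\inner{\xi,u}=\sigma_\CC(\xi)$, the Fenchel--Young inequality gives
\[
\lambda\inner{\xi,p-u}\le\delta_1\Psi(p)+\delta_1\Gamma(\lambda\xi')\le\tfrac\delta2\Delta+\Gamma(\lambda\xi').
\]
Inserting both bounds in \eqref{eq:raw} proves \eqref{eq:energy}.
\end{proof}

\subsection{Ergodic convergence and convergence to the least-norm solution}

\begin{theorem}\label{th:conv}
Let Assumptions \ref{ass:standing} and \ref{ass:riccati} hold, and let $x$ be a trajectory.
\begin{itemize}
\item[(i)] In regime {\rm(W)}, $x$ is bounded, $\Delta$ is integrable on $[t_0,\infty)$, and $\Psi_1(x(t))\to0$. The mean
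\[
\bar x(t)=\Big(\int_0^t\lambda\Big)^{-1}\int_0^t\lambda x
\]
converges weakly to a point of $\zer(\Phi)$.
\item[(ii)] In regime {\rm(S)}, $x(t)$ converges strongly to the least-norm element of $\zer(\Phi)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $z\in\zer(\Phi)$ and apply \eqref{eq:energy} to $(z,0)$. Since $\inner{x,z-x}\le\norm z^2/4$, we get
\[
\dot E_z+\delta\Delta\le K\lambda^2E_z+f\qquad\text{with }f\in L^1 .
\]
By Gronwall's lemma $E_z$ is bounded, so the whole right-hand side is integrable. Therefore $E_z$ has a limit and $\Delta\in L^1$. By \eqref{eq:coercive}, $x$ is bounded. The function $\Psi_1(x)$ is integrable. So is its derivative, whose absolute value is at most $\Psi_1(x)+\frac12\norm{\dot x}^2$. Hence $\Psi_1(x(t))\to0$.

Now let $(u,w)\in\gr(\Phi)$. The difference $E_u-E_z$ is an affine function of $x$, so $E_u$ is bounded. Integrating \eqref{eq:energy} gives $\int_{t_0}^t\lambda\inner{w,u-x}\ge-K$. Divide by $\int_0^t\lambda$, which tends to infinity, and use \eqref{eq:minty}. It follows that every weak cluster point of $\bar x$ lies in $\zer(\Phi)$.

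If $z_1$ and $z_2$ are two such points, then $E_{z_1}-E_{z_2}$ converges, and hence so does $\inner{x,z_1-z_2}$. Its mean $\inner{\bar x,z_1-z_2}$ converges as well. Thus $\inner{z_1,z_1-z_2}=\inner{z_2,z_1-z_2}$, that is, $z_1=z_2$.

(ii) Let $z$ be the least-norm solution, and put $\rho=\lambda\eps$. We have
\[
\inner{x,z-x}=-2E_z+2c\,\Psi_1(x)+\inner{z,z-x}.
\]
For large $t$ we have $2\rho c\le\delta\kappa$ and $K\lambda^2\le\rho$. Hence \eqref{eq:energy} and (S) give, for almost every $t$ beyond some $t_1$,
\begin{equation}\label{eq:halpern}
\dot E_z\le-\rho E_z+\rho\big(\inner{z,z-x}+o(1)\big).
\end{equation}
By \eqref{eq:coercive}, $\inner{z,z-x}\le\frac12E_z+K$. Therefore $E_z$ is bounded, and so are $x$ and every $E_u$. Define
\[
G(t)=\exp\int_{t_1}^t\rho,\qquad X(t)=\frac1{G(t)-1}\int_{t_1}^t\dot G\,x .
\]
Then $G(t)\to\infty$ and $X$ is bounded. Multiplying \eqref{eq:halpern} by $G$ and integrating gives
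\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}E_z(t)\le\limsup_{t\to\infty}\inner{z,z-X(t)}.
\end{equation}

Let $(u,w)\in\gr(\Phi)$. In regime (S), inequality \eqref{eq:energy} implies $\dot E_u\le\lambda(\inner{w,u-x}+o(1))$ for large $t$. We multiply by $\eps G$, note that $\lambda\eps G=\dot G$, and integrate from a sufficiently large time $t_2$. The left-hand side becomes
\[
\int_{t_2}^t\eps G\dot E_u=\big[\eps GE_u\big]_{t_2}^t-\int_{t_2}^t(\dot\eps G+\eps\dot G)E_u=o(G(t)).
\]
Here we used that $E_u$ is bounded, $\eps\to0$, $\dot\eps\in L^1$, and $G$ increases to infinity. Consequently $\liminf_{t\to\infty}\inner{w,u-X(t)}\ge0$. By \eqref{eq:minty}, every weak cluster point $z'$ of $X$ lies in $\zer(\Phi)$, and so satisfies $\inner{z,z-z'}\le0$. Now \eqref{eq:limsup} and \eqref{eq:coercive} give $x(t)\to z$.
\end{proof}

\section{Divergent trajectories in the plane}\label{sec:div}

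We now turn a resonant pair into an instance of Problem \ref{prob}. The Tikhonov parameter and the decay exponent of the step size can be prescribed in advance. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

\begin{theorem}\label{th:div}
Let $(k,Z)$ be a resonant pair. Let $q\in(1,2]$, $s\in(0,1]$ and $\eta>0$, and let $\eps\ge0$ be continuous and bounded. Take $\HH=\R^2$, $\opD=0$ and $\Psi_2=0$. Then there are a real-analytic strongly monotone operator $\opA$, a coercive real-analytic penalty $\Psi_1$ of order $q$ with $L=1$, positive $C^1$ functions $\lambda,\beta$, and a trajectory $x=(x_1,x_2)$ with the following properties.
\begin{itemize}
\item[(i)] $\CC=\zer(\Phi)=\{0\}$, the operator $\opA+\NC$ is maximally monotone, and $\Gamma$ is finite with $\Gamma(\xi)=O(\norm\xi^2)$ near $0$.
\item[(ii)] $\lambda(t)\asymp(1+t)^{-s}$ and $\inf\kappa>0$.
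\item[(iii)] If $q=2$, then $\Psi_1$ is a positive definite quadratic form and $\kappa=k$. For every $q$,
\[
\limsup_{t\to\infty}\frac{\dot\kappa}{\kappa}\le\max_t\Big(\frac{\dot k}k+(2-q)\frac{\dot Z}Z\Big)+\eta .
\]
\item[(iv)] There are $\nu,K>0$ such that $x_1(t)\ge e^{\nu t}/K$ for all $t\ge0$. In particular, $\norm{x(t)}$ and $\norm{\bar x(t)}$ tend to infinity.
\end{itemize}
\end{theorem}

\begin{proof}
Put $m=\dot Z+kZ$, which is positive and $C^1$. Let $h\in(0,1)$ be a small parameter, to be fixed at the end.

\smallskip
\noindent\textbf{Step 1: The data.}
Define
\[
M=\begin{pmatrix}h^3&0\\0&1\end{pmatrix},\qquad
U=\begin{pmatrix}h^3&-1\\1&h^3\end{pmatrix},\qquad
\chi(r)=\big[\log(R+r^2)\big]^s .
\]
Since $r\chi'(r)/\chi(r)\le2/\log R$, we can choose $R=R(h)\ge e$ so large that
\begin{equation}\label{eq:chi}
0\le r\chi'(r)\le\tfrac14h^3\chi(r),\qquad\chi(r)\ge h^{-2}\sup\eps\qquad\text{for all }r\ge0 .
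\end{equation}
Set
\[
\opA(p)=\chi(\norm p)\,Up,\qquad
\Psi_1(x)=\frac1q\Big[\big(1+\inner{Mx,x}\big)^{q/2}-1\Big].
\]
We have $\inner{Uv,v}=h^3\norm v^2$ and $\norm U\le2$. With $r=\norm p$, it follows that
\[
\inner{\opA'(p)v,v}\ge\big(h^3\chi(r)-2r\chi'(r)\big)\norm v^2\ge\tfrac12h^3\norm v^2 .
\]
Thus $\opA$ is continuous and strongly monotone, hence maximally monotone. Also $\opA(0)=0$.

Write $\omega=\inner{Mx,x}$. The function $\Psi_1$ is convex because $\sqrt{1+\omega}$ is convex in $x$ and $q\ge1$. Its gradient is $(1+\omega)^{q/2-1}Mx$. Its Hessian is bounded above by $M$ and equals $M$ at the origin, so $L=1$. It has order $q$ because
\[
\inner{\nabla\Psi_1(x),x}-q\Psi_1(x)=1-(1+\omega)^{q/2-1}\ge0 .
\]
Finally, $\Psi_1(x)\ge K^{-1}\min\{\norm x^2,\norm x^q\}$. Hence $\CC=\{0\}$, $\opA+\NC=\NC$, and
\[
\Gamma(\xi)=\Psi_1^*(\xi)\le K\big(\norm\xi^2+\norm\xi^{q/(q-1)}\big).
\]
This proves (i).

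\smallskip
\noindent\textbf{Step 2: The parameters.}
Put $\hat\lambda(t,x)=h\,m(t)/\chi(\norm x)$, and consider the auxiliary equation
\begin{equation}\label{eq:closed}
\dot x=\res_{\hat\lambda(t,x)\opA}\big(x-k(t)Mx-\hat\lambda(t,x)\eps(t)x\big)-x,\qquad x(0)=\big(1,-hZ(0)\big).
\end{equation}
Its right-hand side is continuous. It grows at most linearly in $x$, because the resolvents of $\opA$ are nonexpansive and fix the origin. So \eqref{eq:closed} has a global $C^1$ solution $x$. We fix one and define the following functions of time:
\[
\lambda(t)=\hat\lambda(t,x(t)),\qquad
\kappa(t)=k(t)\big(1+\inner{Mx(t),x(t)}\big)^{1-q/2},\qquad
\beta=\kappa/\lambda .
\]
They are positive and $C^1$, and $\kappa\ge\min k$. Since $\kappa\nabla\Psi_1(x)=kMx$ along the solution, $x$ is a trajectory of \eqref{SFBP} with these parameters. If $q=2$, then $\kappa=k$ and $\Psi_1(x)=\frac12\inner{Mx,x}$.

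\smallskip
\noindent\textbf{Step 3: Expansion of the vector field.}
Write $x_2=-hx_1\zeta$, so that $\zeta(0)=Z(0)$. Let $[0,t^*)$ be the maximal interval on which $x_1>0$ and $|\zeta-Z|<1$. In this step and the next, the $O$-terms are uniform on that interval for small $h$. Their constants depend only on $k$ and $Z$.

By \eqref{eq:chi}, $\lambda\eps=O(h^3)$. The argument $y=x-kMx-\lambda\eps x$ of the resolvent therefore satisfies
\[
y_1=x_1\big(1+O(h^3)\big),\qquad y_2=-hx_1\big((1-k)\zeta+O(h^3)\big).
\]
In particular, $\norm{y-x}=O(h)\norm x$. The point $p=x+\dot x$ solves
\[
p+\ell Up=y,\qquad\text{where }\ \ell=hm\,\frac{\chi(\norm p)}{\chi(\norm x)} .
\]
We have $\norm p\le\norm y\le2\norm x$, so \eqref{eq:chi} gives $\ell=O(h)$. Then $\norm{p-y}=O(h)\norm x$, and hence $\norm p\ge\frac12\norm x$. A second use of \eqref{eq:chi} now gives $\ell=hm(1+O(h^3))$.

With $d=1+\ell h^3=1+O(h^4)$, the solution of the linear system is
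\[
p_1=\frac{dy_1+\ell y_2}{d^2+\ell^2},\qquad p_2=\frac{dy_2-\ell y_1}{d^2+\ell^2}.
\]
Consequently,
\[
\frac{p_1}{x_1}=1-h^2m\big[(1-k)\zeta+m\big]+O(h^3),\qquad
\frac{p_2}{x_1}=-h\big[(1-k)\zeta+m\big]+O(h^3).
\]
Since $\dot x=p-x$ and $\dot\zeta=-\dot x_2/(hx_1)-\zeta\dot x_1/x_1$, we arrive at
\begin{equation}\label{eq:expansion}
\frac{\dot x_1}{x_1}=-h^2m\big[(1-k)\zeta+m\big]+O(h^3),\qquad
\dot\zeta=m-k\zeta+O(h^2).
\end{equation}

\smallskip
\noindent\textbf{Step 4: Exponential growth.}
By the definition of $m$, we have $\dot Z=m-kZ$. Hence
\[
\frac d{dt}(\zeta-Z)=-k(\zeta-Z)+O(h^2).
\]
Since $\min k>0$ and $\zeta(0)=Z(0)$, it follows that $\zeta-Z=O(h^2)$ and $\dot\zeta-\dot Z=O(h^2)$. For small $h$ we thus have $|\zeta-Z|\le\frac12$. Moreover $\dot x_1/x_1$ is bounded, so $x_1$ cannot reach zero in finite time. Therefore $t^*=\infty$.

As $(1-k)Z+m=\dot Z+Z$, the first relation in \eqref{eq:expansion} becomes
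\[
\frac d{dt}\log x_1=-h^2(\dot Z+kZ)(\dot Z+Z)+O(h^3).
\]
Over any interval of length $T$, the function $\log x_1$ therefore increases by $-h^2Q_k(Z)+O(h^3)$. For small $h$ this is at least $\frac12h^2|Q_k(Z)|$, which proves the lower bound in (iv). Since $\log x_1$ also grows at most linearly and $\norm x\asymp x_1$, we get $\chi(\norm x)\asymp(1+t)^s$. This proves (ii). Then $\int_0^\infty\lambda=\infty$, so the first coordinate of $\bar x(t)$ tends to infinity as well.

It remains to bound $\dot\kappa/\kappa$. Along the trajectory, $\omega=h^2x_1^2(h+\zeta^2)$ tends to infinity, and
\[
\frac{\dot\omega}{\omega}=2\frac{\dot x_1}{x_1}+\frac{2\zeta\dot\zeta}{h+\zeta^2}=2\frac{\dot Z}Z+O(h),\qquad
\frac{\dot\kappa}\kappa=\frac{\dot k}k+\Big(1-\frac q2\Big)\frac{\dot\omega}{1+\omega}.
\]
This gives (iii) once $h$ is small enough.
\end{proof}

\begin{remark}\label{rem:regimes}
The examples satisfy Assumption \ref{ass:standing} whenever $\eps\to0$, and they exist in both regimes. For $s=\frac12$ and $\eps=(1+t)^{-1/4}$ they satisfy (S). For $s=1$ and $\eps=(1+t)^{-3/4}$ they satisfy (W). In the latter case $\lambda,\eps\in L^2\setminus L^1$ and $\lambda/\eps\to0$. By Remark \ref{rem:AC}, all the stated hypotheses of the theorem in \cite[Section 4]{PQS} then hold, while its conclusions fail.
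\end{remark}

\section{Applications: three sharp thresholds}\label{sec:appl}

In this section, \emph{the dynamics converge} means that both assertions of Theorem \ref{th:conv} hold, each in its own regime. A \emph{counterexample} is a planar instance as in Theorem \ref{th:div}, satisfying Assumption \ref{ass:standing} and whichever of (W) and (S) is prescribed. It has a trajectory along which $\norm{x(t)}$ grows exponentially and $\norm{\bar x(t)}\to\infty$.

\subsection{Oscillation of the effective step}

\begin{theorem}\label{th:band}
\begin{itemize}
\item[]
\item[(i)] Let Assumption \ref{ass:standing} hold. If $\kappa$ is bounded and
\[
\sqrt{\limsup_{t\to\infty}\kappa(t)}-\sqrt{\liminf_{t\to\infty}\kappa(t)}<2,
\]
then the dynamics converge.
\item[(ii)] Let $0<k_-<k_+$ satisfy $\sqrt{k_+}-\sqrt{k_-}>2$. Then there is a counterexample with a quadratic penalty and a smooth periodic $\kappa$ whose range is $[k_-,k_+]$.
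\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $0<k_1<k_2$ with $\sqrt{k_2}-\sqrt{k_1}<2$ such that $\kappa(t)\in[k_1,k_2]$ for large $t$. Let $c$ be the constant $\sqrt{k_1k_2}$. From $(\kappa-k_1)(\kappa-k_2)\le0$ we get
\[
(c-\kappa)^2\le(k_1+k_2-2c)\kappa=4\theta\kappa,\qquad\text{where }\ \theta=\tfrac14\big(\sqrt{k_2}-\sqrt{k_1}\big)^2<1 .
\]
Thus Assumption \ref{ass:riccati} holds with $q=1$, and Theorem \ref{th:conv} applies.

(ii) Put $a=\sqrt{k_-}$, $b=\sqrt{k_+}$ and $T=1/a+1/b$. Define $T$-periodic step functions by
\[
(k_0,\sigma_0)=(a^2,a)\ \text{ on }[0,1/a),\qquad(k_0,\sigma_0)=(b^2,-b)\ \text{ on }[1/a,T).
\]
The function $\sigma_0$ has mean zero, and $k_0+\sigma_0>0$ because $b>2$. The periodic function $Z_0=\exp\int_0^t\sigma_0$ rises from $1$ to $e$ and returns to $1$. The integrals of $Z_0^2$ over the two phases are $(e^2-1)/(2a)$ and $(e^2-1)/(2b)$. Therefore
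\[
\int_0^T(\sigma_0+1)(\sigma_0+k_0)Z_0^2\,dt=\frac{e^2-1}2\Big[(a+1)^2-(b-1)^2\Big]<0 .
\]
Convolve $k_0$ and $\sigma_0$ with the same smooth probability density of small support. Call the results $k$ and $\sigma$, and put $Z=\exp\int_0^t\sigma$. Then $Z$ is periodic, $\dot Z+kZ=(\sigma+k)Z>0$, and $k$ has range $[k_-,k_+]$. By dominated convergence, $Q_k(Z)<0$ if the support is small enough. Apply Theorem \ref{th:div} with $q=2$.
\end{proof}

\begin{remark}
Since $\inf\kappa>0$, the condition $\limsup\kappa\le4$ always suffices. Taking $k_-$ small in (ii) shows that no larger upper bound suffices by itself, even for a quadratic penalty. Far beyond this bound, a band with lower end $k_-$ tolerates a relative oscillation of about $4/\sqrt{k_-}$.
\end{remark}

\subsection{Growth of the effective step}

\begin{theorem}\label{th:growth}
Let $q\in[1,2]$ and $\gamma>0$.
\begin{itemize}
\item[(i)] Let Assumption \ref{ass:standing} hold, let $\Psi_1$ have order $q$, and let $\kappa$ be locally absolutely continuous. If $\gamma<q$ and $\dot\kappa\le\gamma\kappa$ for almost all large $t$, then the dynamics converge.
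\item[(ii)] If $\gamma>q$, there is a counterexample in which $\Psi_1$ has order $q$ and $\dot\kappa\le\gamma\kappa$ for all large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Assumption \ref{ass:riccati} holds with $c=\kappa$ and $\theta=\gamma/q$.

(ii) A penalty of a given order also has every smaller order. By increasing $q$ slightly if it equals $1$, we may therefore suppose that $1<q<\gamma$. Fix $\gamma'\in(q,\gamma)$ and put $\phi(t)=e^{\gamma'\sin t}$. The function $\phi-\dot\phi/q$ is negative near $t=0$. Hence there is a smooth positive $2\pi$-periodic function $Z$, concentrated near the multiples of $2\pi$, such that
\[
I:=\int_0^{2\pi}\big(\phi-\dot\phi/q\big)Z^q\,dt<0 .
\]
For $N>0$, put $k=N\phi Z^{q-2}$. Integration by parts gives
\[
Q_k(Z)=\int_0^{2\pi}\Big[\dot Z^2+N\phi\big(Z^q+Z^{q-1}\dot Z\big)\Big]dt=\int_0^{2\pi}\dot Z^2\,dt+NI .
\]
For large $N$ this is negative and $\dot Z+kZ>0$, so $(k,Z)$ is resonant. Moreover,
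\[
\dot k/k+(2-q)\dot Z/Z=\gamma'\cos t\le\gamma' .
\]
Apply Theorem \ref{th:div} with $\eta<\gamma-\gamma'$.
\end{proof}

\begin{remark}
Suppose that $\Psi$ has quadratic growth around $\CC$. Take $\lambda=(1+t)^{-s}$ and $\eps=(1+t)^{-r}$, with $0<r<s$ and $r+s\le1$. Then (S) holds. By (i), the trajectories converge strongly to the least-norm solution for $\beta=(1+t)^{s'}$ with any $s'\ge s$, and also for $\beta=e^{\gamma t}$ with $0<\gamma<1$. Thus, for gradient penalties, the step size need not decay as fast as the penalty grows. No cocoercivity of $\opD$ is required.
\end{remark}

\subsection{Periodic effective steps}

The previous theorems concern classes of steps. The next one decides individual steps.

\begin{theorem}\label{th:hill}
Let $k$ be a positive periodic $C^1$ function.
\begin{itemize}
\item[(i)] Let Assumption \ref{ass:standing} hold, let $\Psi_1$ have order $2$, and let $\kappa=k$. If $\Lambda(k)>0$, then the dynamics converge.
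\item[(ii)] If $\Lambda(k)<0$ and $k\ge1$, there is a counterexample with a quadratic penalty and $\kappa=k$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $c$ be as in Lemma \ref{lem:hill}(i). Choose $\theta\in(0,1)$ with $(1-\theta)\max k\le\Lambda(k)$. Then
\[
\dot c+\tfrac12(c-k)^2=2k-2\Lambda(k)\le2\theta k,
\]
which is \eqref{eq:riccati} for $q=2$. Lemma \ref{lem:hill}(ii) gives $c\ge-\theta$. Since $c-k$ is bounded and $\min k>0$, Assumption \ref{ass:riccati} holds.

(ii) Combine Lemma \ref{lem:hill}(iii) with Theorem \ref{th:div} for $q=2$.
\end{proof}

\begin{remark}\label{rem:fast}
For fast oscillations the criterion compares the mean of the step with its variance. Let $k$ have mean $\bar k$ and variance $V$ over a period, and put $k_\nu(t)=k(\nu t)$. We claim that
\[
\Lambda(k_\nu)=\bar k-\tfrac14V+O(1/\nu)\qquad\text{as }\nu\to\infty .
\]
The function $f=k-\frac14(k-\bar k)^2$ has mean $\bar f=\bar k-\frac14V$. Let $\varphi$ be the periodic function of mean zero with $\varphi'=2(f-\bar f)$. Put
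\[
c(t)=\bar k+\nu^{-1}\varphi(\nu t),\qquad Y=\exp\Big(\tfrac12\int_0^t(c-k_\nu)\Big).
\]
Then $Y$ is positive and periodic, and
\[
\frac{-\ddot Y+(k_\nu-\frac12\dot k_\nu)Y}{Y}=k_\nu-\tfrac12\dot c-\tfrac14(c-k_\nu)^2=\bar f+O(1/\nu).
\]
Multiplying by $Y$ and by the ground state, and integrating by parts, shows that $\Lambda(k_\nu)$ is a weighted mean of this expression. This proves the claim.

For $k=100+30\sin t$ the limit is $100-112.5<0$, so Theorem \ref{th:hill}(ii) applies for large $\nu$. For $\nu=2$ we have $\dot k_\nu\le\frac67k_\nu$, so Theorem \ref{th:growth}(i) applies to every penalty, as it does for constant $\kappa$. This proves the statements in Example \ref{ex:sine}.
\end{remark}

\section{Conclusion}

In the two regimes studied here, the effective step of \eqref{SFBP} is limited by its variation rather than by its size. The threshold is $2$ for the oscillation of $\sqrt\kappa$, and it is the order of the penalty for the growth rate of $\log\kappa$. For penalties of order $2$ and periodic $C^1$ steps $\kappa\ge1$, it is the sign of one eigenvalue of a Hill operator.

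We have not decided the three cases of equality, nor the necessity of the eigenvalue condition when $\kappa$ takes values below $1$. The convergence theorems apply in particular when $\beta$ is nondecreasing, but the counterexamples do not. The sharp oscillation threshold for that smaller class of parameters remains open.

\end{document}
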